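# A quadratically convergent modification of Newton's method for algebraic Riccati equations with Jordan blocks on the imaginary axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for an algebraic Riccati equation slows down when the closed-loop matrix has eigenvalues on or near the imaginary axis. Assume that the quadratic coefficient $D$ is positive semidefinite, that the system is stabilizable, and that a Hermitian solution exists. We give a modification which, in exact arithmetic and from any stabilizing initial guess, converges monotonically and quadratically to the maximal solution $X_+$. The imaginary eigenvalues may have any Jordan structure, and nothing about them need be known. For equations of order $n$, the error $\operatorname{tr}D(X-X_+)$ is reduced by a factor $\delta$ within $O(n^2\log n+n\log\log(1/\delta))$ iterations, uniformly in the coefficients and the initial guess. A variant achieves this reduction in $n^{O(1)}\log\log(1/\delta)$ arithmetic operations.

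## 1. Introduction and review

Linear-quadratic control, spectral factorization and $H_\infty$ control all lead to the equation

$$\mathcal R(X)=XDX-XA-A^*X-C=0, \tag{1.1}$$

where $A,C,D\in\mathbb C^{n\times n}$ and $C,D$ are Hermitian. We assume throughout that

> $D\ge0$, the pair $(A,D)$ is stabilizable, and $\mathcal R(X)\le0$ for some Hermitian $X$.

Write $A_X=A-DX$. A Hermitian $X$ is *stabilizing* if the eigenvalues of $A_X$ lie in the open left half-plane. The Newton step from such an $X$ is

$$N(X)=X-\Delta,\qquad \Delta A_X+A_X^*\Delta=-\mathcal R(X). \tag{1.2}$$

**Theorem 1.1** (cf. [14, Theorem 9.1.1 and its proof]). *Equation (1.1) has a maximal Hermitian solution $X_+$, and the eigenvalues of $A_+=A-DX_+$ lie in the closed left half-plane. If $X$ is stabilizing, so is $N(X)$, and the Newton iterates starting at $X$ converge to $X_+$.*

The convergence is quadratic when $A_+$ is stable. The equation is called *critical* when $A_+$ has imaginary eigenvalues, or equivalently when the Hamiltonian matrix

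$$H=\begin{pmatrix}-A&D\\ C&A^*\end{pmatrix}$$

has them. The Fréchet derivative of $\mathcal R$ at $X_+$ is then singular.

Guo and Lancaster [9] analysed the critical case with semisimple imaginary eigenvalues of $A_+$; see [7] for discrete time. They showed that the convergence, unless quadratic, is linear with ratio $\frac12$, and that the double step $X-2\Delta$ is then far more accurate than the Newton step. Three difficulties remained.

1. They did not attempt to restore quadratic convergence.
2. Their analysis does not cover Jordan blocks. For a block of size $p$ they observed the ratio $2^{-1/p}$, and the double step need not improve on it (see Example 4.1).
3. For nearly critical equations the quadratic phase of Newton's method can begin arbitrarily late.

Later work treats these difficulties in part. Doubling algorithms allow Jordan blocks, but the convergence established for them in that generality is linear [10]. Faster convergence is known for certain discrete-time equations [6]. For nonsymmetric equations associated with an $M$-matrix, the eigenvalues at or near zero can be shifted away [8], [11]. General techniques for singular roots are local, and they need either a regular singularity [13] or rank decisions and an enlarged system [15].

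We treat all three difficulties under the standing assumptions alone. Each iteration of our method (Algorithm 3.4) consists of two Newton steps and at most $n$ shifted linear solves. Put

$$\varepsilon(X)=\operatorname{tr}D(X-X_+).$$

The iterates $X_1\ge X_2\ge\cdots\ge X_+$ are stabilizing and have the following properties.

* For each equation and each stabilizing initial guess, $X_k\to X_+$ and $\|X_{k+1}-X_+\|\le c\|X_k-X_+\|^2$ for some $c$ (Theorem 3.5).
* We have $\varepsilon(X_k)\le\delta\,\varepsilon(X_1)$ after $O(n^2\log 2n+n\log\log(16/\delta))$ iterations, with an absolute implied constant (Theorem 3.6). No spectral gap or condition number enters.

A variant that computes no eigenvalues achieves the same reduction in $n^{O(1)}\log\log(16/\delta)$ arithmetic operations (Theorem 3.7).

The method rests on a property of Newton iterates (Theorem 2.4). A multiple imaginary eigenvalue of $A_+$ splits into a cluster of closed-loop eigenvalues. The real part of the mean of this cluster may be as large as the error, but its imaginary part is correct to *second* order. This refines the classical fact that the mean of a cluster is well conditioned [12, Chapter II]. We use the imaginary parts of these means to choose the shifts.

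Several ingredients come from elsewhere. The shifted step is the Cayley, or Riccati ADI, step of [4], [16], here applied from above. An optimal control interpretation of such steps appears in [17], and the eigenvalues of $H$ are used as shifts in [2]. Our rule for adjusting the clustering threshold is modelled on quadratic interval refinement [1]. Doubly logarithmic bounds for clustered polynomial zeros go back to [18].

All results concern exact arithmetic, and the constants have not been optimized. We do not determine the rate of the unmodified Newton iteration.

## 2. Further analysis of the Newton step

Write $D=BB^*$, where $B$ has $m\le n$ columns. We use $\|\cdot\|$ for the Euclidean and spectral norms, and put $M[x]=x^*Mx$. For a rational matrix function $G$, put

$$G^\#(s)=G(-\bar s)^*,\qquad \|G\|_2^2=\frac1{2\pi}\int_{-\infty}^\infty\operatorname{tr}G(i\omega)^*G(i\omega)\,d\omega .$$

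Eigenvalues are counted with algebraic multiplicity.

For Hermitian $X$ and $W$,

$$\mathcal R(X-W)=\mathcal R(X)+WA_X+A_X^*W+WDW. \tag{2.1}$$

In particular $\mathcal R(N(X))=\Delta D\Delta$. With $E=X-X_+$ we also obtain

$$\mathcal R(X)=-EA_X-A_X^*E-EDE=-EA_+-A_+^*E+EDE. \tag{2.2}$$

Call $X$ *admissible* if it is stabilizing and $\mathcal R(X)\ge0$. Every Newton step from a stabilizing matrix produces an admissible one. For admissible $X$, equations (1.2), (2.2) and Parseval's identity give

$$\Delta[x]=\|\mathcal R(X)^{1/2}(s-A_X)^{-1}x\|_2^2,\qquad (N(X)-X_+)[x]=\|B^*E(s-A_X)^{-1}x\|_2^2 . \tag{2.3}$$

Hence $X_+\le N(X)\le X$.

Let $p_X$ and $p_+$ be the characteristic polynomials of $A_X$ and $A_+$, and define

$$G_X(s)=B^*E(s-A_+)^{-1}B,\qquad F_X(s)=(I+G_X(s))^{-1}=I-B^*E(s-A_X)^{-1}B .$$

Since $A_X=A_+-BB^*E$, we have $\det(I+G_X)=p_X/p_+$ and

$$(s-A_X)^{-1}B=(s-A_+)^{-1}BF_X,\qquad B^*E(s-A_X)^{-1}=F_XB^*E(s-A_+)^{-1}. \tag{2.4}$$

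From (2.2) we get the return difference identity

$$(I+G_X)^\#(I+G_X)=I+B^*(-s-A_+^*)^{-1}\mathcal R(X)(s-A_+)^{-1}B. \tag{2.5}$$

On the imaginary axis it follows that, for admissible $X$,

$$I-F_X^*F_X=B^*(s-A_X)^{-*}\mathcal R(X)(s-A_X)^{-1}B\ge0. \tag{2.6}$$

Let $\mathcal S$ be the spectral subspace of $A_+$ for the open left half-plane. Combining (2.3), (2.4) and (2.6) gives

$$(N(X)-X_+)[y]\le\|B^*E(s-A_+)^{-1}y\|_2^2,\qquad y\in\mathcal S. \tag{2.7}$$

We first show that the error can be estimated by the computable number

$$\tau(X)=\operatorname{tr}D(X-N(X)).$$

**Lemma 2.1.** *If $X$ is admissible, then $\tau(X)\le\varepsilon(X)\le42n\,\tau(X)$.*

*Proof.* The first inequality follows from $N(X)\ge X_+$. For the second we use an argument of Cartan type. Put $\tau=\tau(X)$ and $u(\omega)=\log|p_X(i\omega)/p_+(i\omega)|$. By (2.6), $u\ge0$.

For each $z\in\mathbb C$, the integral of $\log|i\omega-z|-\log|\omega|$ over $[-T,T]$ tends to $\pi|\operatorname{Re}z|$ as $T\to\infty$. Therefore

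$$\int u=\pi\operatorname{tr}(A_+-A_X)=\pi\varepsilon(X).$$

Also

$$\min\{u,\tfrac12\}\le1-e^{-2u}=1-\det F_X^*F_X\le\operatorname{tr}(I-F_X^*F_X).$$

By (2.3) and (2.6), $\int\min\{u,\frac12\}\le2\pi\tau$. In particular the set $S=\{u>\frac12\}$ has measure $|S|\le4\pi\tau$. It now suffices to prove that $\int_S(u-\frac12)\le10n|S|$, and we may assume that $l=2|S|>0$.

The function $\log\max\{|i\omega-z|,l\}$ is $1/l$-Lipschitz. It exceeds $\log|i\omega-z|$ by a nonnegative function with integral at most $2l$. Making this replacement in all $2n$ terms of $u$, we obtain $u=v+a-b$, where $v$ is $2n/l$-Lipschitz, $a,b\ge0$, and $\int a,\int b\le2nl$.

Each interval of length $l$ meets the complement of $S$ in measure at least $l/2$. It therefore contains a point outside $S$ with $b\le4n$, and there $v\le\frac12+4n$. Thus $v\le\frac12+6n$ everywhere, and

$$\int_S(u-\tfrac12)\le6n|S|+2nl=10n|S|. \qquad\square$$

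If $\tau(X)=0$, then $\varepsilon(X)=0$. This forces $B^*E=0$, and so $N(X)=X_+$ by (2.3).

**Lemma 2.2.** *Let $X$ be admissible, $\varepsilon(X)\le\eta$, and $\operatorname{Re}s\ge2\eta>0$. Then*

$$\|E^{1/2}(s-A_+)^{-1}B\|\le\frac{2\sqrt\eta}{\operatorname{Re}s},\qquad\|G_X(s)\|\le\frac{2\eta}{\operatorname{Re}s}.$$

*Proof.* Let $\xi=(s-A_X)^{-1}Bv$. By (2.2),

$$0\le-\operatorname{Re}\xi^*EA_X\xi=-(\operatorname{Re}s)E[\xi]+\operatorname{Re}\xi^*EBv .$$

Since $\|E^{1/2}B\|^2\le\eta$, this gives $\|E^{1/2}(s-A_X)^{-1}B\|\le\sqrt\eta/\operatorname{Re}s$. Hence $\|I-F_X(s)\|\le\frac12$ and $\|F_X(s)^{-1}\|\le2$. Both estimates now follow from (2.4). □

We turn to the closed-loop eigenvalues. For Hermitian $X$,

$$\begin{pmatrix}I&0\\-X&I\end{pmatrix}H\begin{pmatrix}I&0\\X&I\end{pmatrix}=\begin{pmatrix}-A_X&D\\-\mathcal R(X)&A_X^*\end{pmatrix}. \tag{2.8}$$

Call a nonzero distance between two eigenvalues of $H$ a *spacing*. Taking $X=X_+$ shows that the spacings are the nonzero numbers $|\mu-\mu'|$ and $|\mu+\overline{\mu'}|$, where $\mu,\mu'$ are eigenvalues of $A_+$.

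Let $X$ be admissible with $\tau=\tau(X)>0$, and let $Y=N(X)$. For $h>0$ put

$$\alpha=\tau^2/h,\qquad K=(20n)^7 .$$

We say that $h$ is *good* for $X$ if

$$h\ge4200n^3\tau\quad\text{and no spacing lies in }(\alpha/K,\;Kh). \tag{2.9}$$

Spacings below this interval are allowed, and this is what will cover nearly critical equations.

For the rest of the section let $h$ be good, and put

$$\rho=\alpha/K,\qquad\eta=42n\tau,\qquad\gamma=50n^2\eta,\qquad\beta=Kh/(10n).$$

Then $\varepsilon(Y)\le\varepsilon(X)\le\eta$, and direct calculation gives

$$\rho\le\alpha\le\eta,\qquad2\gamma\le h\le10^{-8}\beta,\qquad\frac{\eta^2}{\beta}\le\frac{\alpha}{70000\,n^4}. \tag{2.10}$$

By (2.9), each eigenvalue $\mu$ of $A_+$ is either *near*, with $|\operatorname{Re}\mu|\le\rho/2$, or *far*, with $|\operatorname{Re}\mu|\ge5n\beta$. The near eigenvalues fall into *groups* of diameter at most $\rho$. Each group is at distance at least $10n\beta$ from all other eigenvalues of $A_+$.

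The *centre* $c$ of a group is $i$ times the mean imaginary part of its members. It lies within $2\rho$ of each of them. Let $d(z)$ denote the distance from $z$ to the spectrum of $A_+$.

**Lemma 2.3.** *If $|\operatorname{Re}z|\le\beta$ and $d(z)\ge8n\eta$, then $\|G_X(z)\|$ and $\|G_Y(z)\|$ are at most $24n\eta/d(z)$.*

*Proof.* Let $G$ be either function, and put $d=d(z)$ and $a=d/(4n)\ge2\eta$. Lemma 2.2 gives $\|G(s)\|\le8n\eta/d$ for $\operatorname{Re}s\ge a$. We may therefore suppose that $\operatorname{Re}z<a$, and we use the Bernstein–Walsh argument.

Let $\tilde s=2a-\bar s$ denote reflection in the line $\operatorname{Re}s=a$. The function $G(s)\prod_\mu(s-\mu)/(s-\tilde\mu)$, with the product over the eigenvalues of $A_+$, is analytic for $\operatorname{Re}s\le a$ and vanishes at infinity. By the maximum principle,

$$\|G(z)\|\le\frac{8n\eta}{d}\prod_\mu\frac{|z-\tilde\mu|}{|z-\mu|}.$$

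Since $|z-\tilde\mu|=|\tilde z-\mu|$, we have

$$|z-\tilde\mu|\le|z-\mu|+2a+2\min\{|\operatorname{Re}\mu|,|\operatorname{Re}z|\}.$$

Here $2a\le|z-\mu|/(2n)$. The last term has the same bound. Indeed, it is at most $\rho\le d/(2n)$ if $\mu$ is near, while for far $\mu$ it is at most $2\beta$ and $|z-\mu|\ge4n\beta$. So the product is at most $(1+1/n)^n<3$. □

List the eigenvalues of $A_Y$ with real part at least $-h$ in order of their imaginary parts. Cut the list wherever two consecutive imaginary parts differ by more than $h$. We call the pieces the *$h$-clusters* of $A_Y$, and the mean imaginary part of a cluster its *frequency*. These definitions make sense for any $h>0$.

**Theorem 2.4.** *Let $h$ be good for $X$, and let $Y=N(X)$. Then the $h$-clusters of $A_Y$ correspond one-to-one to the groups. If a group has $r$ members and centre $c$, then:*

1. *its cluster has $r$ members, all in $|z-c|<\gamma$, and $A_Y$ has no other eigenvalue in $|z-c|\le\beta$;*
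2. *the frequency $\omega$ of its cluster satisfies $|i\omega-\mu|\le\alpha/(2n)$ for every $\mu$ in the group.*

*Proof.* If $|\operatorname{Re}z|\le\beta$ and $d(z)\ge48n^2\eta$, then $\|G_Y(z)\|\le1/(2n)$ by Lemma 2.3. Hence

$$|p_Y(z)/p_+(z)-1|\le(1+\tfrac1{2n})^n-1<1. \tag{2.11}$$

On a circle $|z-c|=t$ with $\gamma\le t\le\beta$ we have $d(z)\ge t-2\rho\ge48n^2\eta$. By Rouché's theorem, each such circle encloses exactly $r$ eigenvalues of $A_Y$ and passes through none.

Again by (2.11), an eigenvalue $\lambda$ of $A_Y$ with $|\operatorname{Re}\lambda|\le\beta$ has $d(\lambda)<48n^2\eta$. It therefore lies within $\gamma$ of some centre. Different centres are at least $9\beta$ apart, and $2\gamma\le h\le\beta$. This proves the correspondence and statement 1.

For statement 2 we use $\mathcal R(Y)=(X-Y)D(X-Y)$. Put $U=G_X-G_Y$. Taking determinants in (2.5) for $Y$ gives

$$\frac{p_Y\,p_Y^\#}{p_+\,p_+^\#}=\det(I+U^\#U). \tag{2.12}$$

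The circle $\Gamma=\{|z-c|=\beta\}$ is invariant under $z\mapsto-\bar z$. On it $d(z)\ge\beta/2$, so $\|U\|\le96n\eta/\beta\le\frac12$. The power series for $f=\operatorname{tr}\log(I+U^\#U)$ thus defines an analytic logarithm of (2.12) near $\Gamma$, with $|f|\le2n(96n\eta/\beta)^2$ on $\Gamma$.

Summing the zeros and subtracting the poles of (2.12) inside $\Gamma$ gives

$$2r(i\omega-c)=\sum(\lambda-\bar\lambda)-\sum(\mu-\bar\mu)=\frac1{2\pi i}\oint_\Gamma zf'\,dz=-\frac1{2\pi i}\oint_\Gamma f\,dz,$$

where $\lambda$ runs over the cluster and $\mu$ over the group. By (2.10),

$$|i\omega-c|\le9216\,n^3\eta^2/\beta\le\alpha/(7n).$$

Since $|c-\mu|\le2\alpha/K$, statement 2 follows. □

## 3. A modified Newton method

Let $X$ be admissible with $\mathcal R(X)=L^*L$, and let $a=\operatorname{Re}\sigma>0$. The *shifted step* with shift $\sigma$ is

$$V=L(\sigma-A_X)^{-1},\qquad M=I-VDV^*,\qquad X^\sigma=X-2aV^*M^{-1}V. \tag{3.1}$$

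It is safe whatever shift is used.

**Lemma 3.1.** *We have $M>0$. The matrix $X^\sigma$ is admissible, $X_+\le X^\sigma\le X$, and $\mathcal R(X^\sigma)=L_\sigma^*L_\sigma$ with $L_\sigma=L-2aM^{-1}V$. Moreover,*

$$(X^\sigma-X_+)[x]=\min_{u,\xi}\big\{2a\|u\|^2+(X-X_+)[x-2a\xi]\;:\;(\sigma-A_+)\xi=x+Bu\big\}. \tag{3.2}$$

*Proof.* By (2.6), the function $L(s-A_X)^{-1}B$ has norm at most one on the imaginary axis. It vanishes at infinity, so the maximum principle gives $\|VB\|<1$. Thus $M>0$ and $X^\sigma\le X$. Substituting $VA_X=\sigma V-L$ and $VDV^*=I-M$ into (2.1) gives the formula for the residual. The same two relations give

$$V(A_{X^\sigma}+\bar\sigma)=-L_\sigma. \tag{3.3}$$

Let $E=X-X_+$. With $v=u+B^*E\xi$, the constraint in (3.2) becomes $\xi=(\sigma-A_X)^{-1}(x+Bv)$, where $v$ is free. By (2.2),

$$\|L\xi\|^2=\|v\|^2-\|u\|^2-2aE[\xi]+2\operatorname{Re}\xi^*Ex .$$

The expression to be minimized therefore equals

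$$E[x]-2a\big(\|Vx+VBv\|^2-\|v\|^2\big).$$

The maximum over $v$ of the term in parentheses is $M^{-1}[Vx]$. This proves (3.2), and hence $X^\sigma\ge X_+$.

Finally, suppose that $A_{X^\sigma}x=\lambda x$ with $\operatorname{Re}\lambda\ge0$. The first identity in (2.2), applied to $X^\sigma$, gives $\|L_\sigma x\|^2\le0$. By (3.3), $Vx=0$. Then $A_Xx=\lambda x$, so $x=0$. □

Let $\mathcal G(X)$ be the range of $\binom IX$. In the coordinates (2.8), the matrix $H+\sigma$ maps $\mathcal G(X)$ onto the range of $\binom{I}{-L^*V}$. By (3.3), $H-\bar\sigma$ maps $\mathcal G(X^\sigma)$ into the same range. Hence

$$\mathcal G(X^\sigma)=(H-\bar\sigma)^{-1}(H+\sigma)\,\mathcal G(X) \tag{3.4}$$

whenever the inverse exists. By continuity in the shifts, shifted steps always commute. In particular, for real data and real $X$, a list of shifts closed under conjugation gives a real result.

The next lemma bounds the error after a Newton step and several shifted steps by the cost of a trial control.

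**Lemma 3.2.** *Let $Y$ be admissible, and let $X'$ be obtained from $N(Y)$ by shifted steps with shifts $\sigma_1,\dots,\sigma_l$. Let $u(s)$ be a strictly proper rational vector with poles in the open left half-plane. Suppose that*

$$\xi(s):=(s-A_+)^{-1}(x+Bu(s))=\frac{\pi(s)}{\prod_{j=1}^l(s+\bar\sigma_j)}+(s-A_+)^{-1}y, \tag{3.5}$$

*where $\pi$ is a polynomial vector of degree less than $l$ and $y\in\mathcal S$. Then*

$$(X'-X_+)[x]\le\|u\|_2^2+\|B^*(Y-X_+)(s-A_+)^{-1}y\|_2^2 .$$

*Proof.* For a strictly proper $f$ with poles in the open left half-plane, put

$$(T_\sigma f)(s)=\frac{(s+\bar\sigma)f(s)-2af(\sigma)}{s-\sigma},\qquad a=\operatorname{Re}\sigma .$$

This is a function of the same kind. The decomposition

$$f=\frac{2af(\sigma)}{s+\bar\sigma}+\frac{s-\sigma}{s+\bar\sigma}\,T_\sigma f$$

is orthogonal, so $\|f\|_2^2=2a\|f(\sigma)\|^2+\|T_\sigma f\|_2^2$. Substitution shows that

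$$(s-A_+)T_\sigma\xi=\big(x-2a\xi(\sigma)\big)+B\,T_\sigma u .$$

Apply (3.2) to the last shifted step with the pair $u(\sigma_l),\xi(\sigma_l)$. Then apply it to the preceding step with $T_{\sigma_l}u$ and $T_{\sigma_l}\xi$ in place of $u$ and $\xi$, and continue in this way. With $T=T_{\sigma_1}\cdots T_{\sigma_l}$ we obtain

$$(X'-X_+)[x]\le\|u\|_2^2+(N(Y)-X_+)[x'],\qquad x'=\lim_{s\to\infty}s\,(T\xi)(s).$$

Each $T_{\sigma_j}$ removes one factor from the denominator of the first term in (3.5) and preserves strict properness. So $T$ annihilates that term. Also,

$$T_\sigma\big((s-A_+)^{-1}y\big)=(s-A_+)^{-1}\big(y-2a(\sigma-A_+)^{-1}y\big).$$

Hence $x'\in\mathcal S$ and $(s-A_+)^{-1}x'=T\big((s-A_+)^{-1}y\big)$. The result follows from (2.7), because $T$ commutes with constant matrices and does not increase $\|\cdot\|_2$. □

**Theorem 3.3.** *Let $h$ be good for $X$, let $\alpha=\tau(X)^2/h$, and let $\alpha\le a\le2\alpha$. Let $\mu_1,\dots,\mu_r$ be all the near eigenvalues. Suppose that $X'$ is obtained from $N(N(X))$ by a list of shifts which contains, counting repetitions, numbers*

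$$\sigma_j=a+i\omega_j,\qquad\omega_j\in\mathbb R,\quad|i\omega_j-\mu_j|\le\alpha/n,\qquad j=1,\dots,r.$$

*Then $\varepsilon(X')\le40n^3\alpha$.*

*Proof.* Put $Y=N(X)$, $g_j(s)=(s-\mu_j)/(s+\bar\sigma_j)$ and $g=g_1\cdots g_r$, with $g=1$ if $r=0$. Then

$$|g_j(s)-1|\le\frac{2a}{|s+\bar\sigma_j|}.$$

By (2.10) this gives $|g_j|\le1+1/n$ on the line $\operatorname{Re}s=-\beta$. The same bound holds on the imaginary axis, where $|s-\mu_j|\le|s-i\omega_j|+a/n$. Every partial product of the $g_j$ is therefore at most 3 in modulus on both lines. Telescoping gives

$$\|g-1\|_2^2\le\big(3n\sqrt{2a}\big)^2\le36n^2\alpha .$$

Let $P$ be the spectral projection of $A_+$ for the far eigenvalues. These are not poles of $g$, so $g(A_+)$ is defined on the range of $P$. For $v\in\mathbb C^m$ take

$$x=Bv,\qquad u=(g-1)v,\qquad y=g(A_+)PBv.$$

Then $\xi=g(s)(s-A_+)^{-1}Bv$. The numerator of $g$ cancels the poles at the near eigenvalues, and $(s-A_+)^{-1}y$ is the sum of the principal parts at the far ones. So (3.5) holds. Summing Lemma 3.2 over an orthonormal basis of $\mathbb C^m$ gives

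$$\varepsilon(X')\le36n^3\alpha+\|\Psi\|_2^2,$$

where $\Psi$ is the sum of the principal parts of $gG_Y$ at the far eigenvalues.

The poles of $\Psi$ lie to the left of the line $\operatorname{Re}s=-\beta$, and those of $gG_Y-\Psi$ lie to its right. Both functions are strictly proper, so they are orthogonal on this line. Moreover, the $L^2$ norm of $\Psi$ does not increase when the line is moved to the right.

Every eigenvalue of $A_+$ is at least $\beta/2$ from the line. Lemma 2.3 and (2.10) therefore give

$$\|\Psi\|_2^2\le\frac{9n(24n\eta)^2}{2\pi}\int_{-\infty}^\infty\sum_\mu\frac{dt}{|-\beta+it-\mu|^2}\le\frac{5184\,n^4\eta^2}{\beta}\le\alpha. \qquad\square$$

Theorem 2.4 supplies the shifts required here. We cannot tell in advance whether $h$ is good, but we can test the conclusion afterwards and reduce $h$ if it fails. Put $\Theta=(21n)^4$.

**Algorithm 3.4.** Modified Newton method.

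1. Choose a stabilizing $X_0$ and compute $X_1=N(X_0)$.
2. For $k=1,2,\dots$ do:
   * Compute $Y_k=N(X_k)$ and $\tau_k=\operatorname{tr}D(X_k-Y_k)$. If $\tau_k=0$, stop with $X_+=Y_k$.
   * Put $h_1=\tau_1$ and, for $k>1$,
   $$h_k=\begin{cases}h_{k-1}&\text{if }\tau_k\le\Theta\alpha_{k-1},\\ \sqrt{h_{k-1}\tau_{k-1}}&\text{otherwise.}\end{cases}$$
   * Put $\alpha_k=\tau_k^2/h_k$. For each $h_k$-cluster of $A_{Y_k}$, with $r$ members and frequency $\omega$, list the shift $\alpha_k+i\omega$ a total of $r$ times.
   * Compute $Z_k=N(Y_k)$. Obtain $X_{k+1}$ from $Z_k$ by the listed shifted steps, starting with the residual factor $L=B^*(Y_k-Z_k)$.

If $Z_k$ is computed by the Bartels–Stewart method [3], the Schur form of $A_{Y_k}$ is already available. It gives the clusters. It also allows each shifted step to be done in $O(mn^2)$ operations, since all closed-loop matrices differ from $A_{Y_k}$ by matrices of rank at most $m$. For real data and real $X_0$, every $X_k$ is real.

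Write $\varepsilon_k=\varepsilon(X_k)$. If the algorithm stops, we take all later iterates to be $X_+$. By Lemmas 2.1 and 3.1, the iterates it produces are admissible, and

$$X_+\le X_{k+1}\le Y_k\le X_k,\qquad\varepsilon_{k+1}\le\Big(1-\frac1{42n}\Big)\varepsilon_k. \tag{3.6}$$

Call iteration $k$ a *success* if $\tau_{k+1}\le\Theta\alpha_k$, and a *failure* otherwise. At a success,

$$\varepsilon_{k+1}\le42n\Theta\,\varepsilon_k^2/h_k. \tag{3.7}$$

At a failure, $\Theta\tau_k^2/h_k<\tau_{k+1}\le42n\tau_k$, and so

$$\nu_k:=h_k/\tau_k>4200n^3. \tag{3.8}$$

In particular the sequence $h_k$ is nonincreasing. By Theorems 2.4 and 3.3, $h_k$ cannot be good at a failure. In view of (3.8), at every failure

$$\text{some spacing lies in }(\alpha_k/K,\;Kh_k). \tag{3.9}$$

**Theorem 3.5.** *Under the standing assumptions and for every stabilizing $X_0$, the iterates of Algorithm 3.4 decrease to $X_+$. There is a constant $c$, depending on the equation and on $X_0$, such that*

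$$\|X_{k+1}-X_+\|\le c\,\|X_k-X_+\|^2,\qquad k=1,2,\dots.$$

*Proof.* We may assume that the algorithm does not stop. By (3.6), $\varepsilon_k\to0$. At a failure $h_{k+1}\le\sqrt{h_1\varepsilon_k}$, so infinitely many failures would force $h_k\to0$. This contradicts (3.9), since there are only finitely many spacings. Hence $h_k$ is eventually constant, and (3.7) gives $\varepsilon_{k+1}=O(\varepsilon_k^2)$.

It remains to pass to the norm of $E_k=X_k-X_+$. The controllable subspace $\mathcal C$ of $(A_+,B)$ is spanned by finitely many vectors $x=(s-A_+)^{-1}Bv$ with $\operatorname{Re}s\ge2\varepsilon_1$. For each of them Lemma 2.2 gives $E_{k+1}[x]=O(\varepsilon_{k+1})$. For $y\in\mathcal S$, (3.6) and (2.7) give $E_{k+1}[y]=O(\|B^*E_k\|^2)$.

Stabilizability implies $\mathcal C+\mathcal S=\mathbb C^n$. Since $E_{k+1}\ge0$, it follows that

$$\|E_{k+1}\|=O\big(\varepsilon_k^2+\|B^*E_k\|^2\big).$$

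The right side tends to zero, because $\|B^*E_k\|^2\le\varepsilon_k\|E_1\|$. It is also $O(\|E_k\|^2)$. □

The constant $c$ may be large for a nearly critical equation. The next bound is uniform.

**Theorem 3.6.** *There is an absolute constant $c_0$ with the following property. For every equation of order $n$ satisfying the standing assumptions, every stabilizing $X_0$ and every $\delta\in(0,1)$, Algorithm 3.4 gives $\varepsilon(X_k)\le\delta\,\varepsilon(X_1)$ whenever*

$$k\ge c_0\big(n^2\log2n+n\log\log(16/\delta)\big).$$

*Proof.* Suppose that $\varepsilon_T>\delta\varepsilon_1$. We count the iterations $k<T$. Put

$$b=\log(42n\Theta)=O(\log2n),\qquad\Lambda=\log\log(16/\delta),\qquad\ell_k=\log\nu_k .$$

About a failure we shall use only (3.8) and the following two facts, which are stated with some slack for use in the Appendix:

$$|\log(\theta/h_k)|\le13\,\ell_k\ \text{ for some spacing }\theta,\qquad\nu_k^{1/4}\le h_{k+1}/\tau_k\le\nu_k^{1/2}. \tag{3.10}$$

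The first follows from (3.9), since $\alpha_k=h_k\nu_k^{-2}$ and $K\le\nu_k^3$.

*Failures.* Take a minimal spanning tree on the distinct eigenvalues of $H$. It has fewer than $2n$ edges, with lengths $\theta_i$. The longest edge on the tree path between two eigenvalues is no longer than their distance. So every spacing lies in some interval $[\theta_i,2n\theta_i]$.

At a failure, (3.8), Lemma 2.1 and $h_k\le\varepsilon_1$ give

$$b/2\le\ell_k\le b+\log(1/\delta).$$

Say that the failure has *level* $j\ge0$ if $2^{j-1}b\le\ell_k<2^jb$. There are $O(\Lambda)$ levels.

At a failure of level $j$, the number $\log h_k$ is within $14\cdot2^jb$ of some $\log\theta_i$, and it then decreases by at least $2^{j-2}b$. Since it never increases, each pair $(i,j)$ accounts for at most 113 failures. There are therefore $O(n)$ failures of each level, and $O(n\Lambda)$ in all.

*Successes.* Put $w_k=\log(h_k/\varepsilon_k)$. Since $h_k\ge\tau_i$ for some $i\le k$, we have $-b\le w_k\le\log(1/\delta)$ for $k\le T$. By (3.6), (3.7) and (3.10),

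$$\begin{aligned}w_{k+1}&\ge\max\{w_k+1/(42n),\;2w_k-b\}&&\text{at a success},\\ w_{k+1}&\ge\ell_k/4-b\ge w_k/4-b&&\text{at a failure}.\end{aligned} \tag{3.11}$$

Call a success *slow* if $w_k<2b$, and *fast* otherwise. A maximal run of successes contains $O(nb)$ slow ones. It contains none unless it starts at $k=1$ or follows a failure with $\ell_k<12b$. Such failures have level at most 4, so there are $O(n)$ of them. Hence there are $O(n^2b)$ slow successes.

Finally consider $v_k=\max\{w_k,2b\}$. By (3.11), a fast success multiplies $v_k$ by at least $3/2$, a slow success does not decrease it, and a failure divides it by at most 12. Also $\log(v_T/v_1)\le\Lambda$. So there are $O(n\Lambda)$ fast successes, and $T=O(n^2b+n\Lambda)$. □

The trace controls the feedback uniformly as well. Since $\|DE_k\|^2\le\|D\|\,\varepsilon_k\|E_1\|$, the conclusion of Theorem 3.6 implies

$$\|D(X_k-X_+)\|\le\sqrt{n\delta}\;\|D\|\,\|X_1-X_+\| .$$

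Algorithm 3.4 reads eigenvalues from a Schur form, which cannot be computed in finitely many operations. The following result shows that the uniform bound does not depend on this.

**Theorem 3.7.** *Under the standing assumptions, given an admissible $X_1$ and $\delta\in(0,1)$, one can compute an admissible $X$ with $\varepsilon(X)\le\delta\,\varepsilon(X_1)$ using $n^{O(1)}\log\log(16/\delta)$ real additions, subtractions, multiplications, divisions and comparisons. The bound is independent of $A$, $C$, $D$ and $X_1$.*

The proof is given in the Appendix. For $n=1$ the problem includes the approximation of square roots, for which a number of operations of order $\log\log(1/\delta)$ is known to be necessary [5].

## 4. Examples

The two examples below can be worked by hand. We have not studied the effect of rounding errors.

**Example 4.1.** Consider the equation of [9, Example 2.1], with

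$$A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad C=0 .$$

Here $X_+=0$ and $\varepsilon(X)=x_{11}$. Along the Newton sequence exhibited in [9], $x_{11}$ is multiplied by $1/\sqrt2$ at each step. A double step from any member of that sequence multiplies it by $\sqrt2-1$, and so gains only a constant factor.

The matrix $H$ is nilpotent, so there are no spacings and Algorithm 3.4 has no failures. For large $k$ the two eigenvalues of $A_{Y_k}$ form one cluster. Its frequency is zero, because the trace of $A_{Y_k}$ is real. The shift $\alpha=\tau_k^2/\tau_1$ is therefore used twice.

Apply Lemma 3.2 with $y=0$ to the control generated by the feedback $u=-(2\alpha\xi_1+\alpha^2\xi_2)$, which places both poles at $-\alpha$. This gives

$$0\le X_{k+1}\le\begin{pmatrix}5\alpha/4&\alpha^2/2\\ \alpha^2/2&\alpha^3/4\end{pmatrix},\qquad\varepsilon_{k+1}\le\frac{5}{4\tau_1}\,\varepsilon_k^2 .$$

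**Example 4.2.** After diagonalization and a translation, the nearly critical part of [9, Example 4.1] is a scalar equation $x^2=\kappa^2$ with small $\kappa>0$. Put $t=(x-\kappa)/(x+\kappa)$. A Newton step and a shifted step with real shift $\alpha$ act, respectively, by

$$t\mapsto t^2,\qquad t\mapsto\Big(\frac{\alpha-\kappa}{\alpha+\kappa}\Big)^2t .$$

From $x=1$, Newton's method needs about $\log_2(1/\kappa)$ steps before its quadratic phase begins. If $\kappa\ll\alpha\ll x$, one shifted step takes $x$ to about $\alpha/2$. If $\alpha\ll\kappa^2/x$, it has almost no effect.

Thus a shift can be too close to the axis, and a fixed $h$ would not suffice. After a failure the algorithm halves $\log(h/\tau)$, which moves the next shift away from the axis.

## Appendix

We prove Theorem 3.7 by changing Algorithm 3.4 so that all its operations are rational. A Newton step is already the solution of a linear system. In this appendix we drop the index $k$ where possible, and write $p$ for the characteristic polynomial of $A_Y$.

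As $t$ runs over $\mathbb R$, the argument of $p(it)$ increases strictly from $-n\pi/2$ to $n\pi/2$. The real polynomial

$$\psi(t)=\operatorname{Im}\big(p(it)^2\big)$$

has degree at most $2n-1$. It therefore has exactly $2n-1$ zeros, all real and simple. For $r=1,\dots,n$ define

$$\Omega_r(t)=t+\frac{(Kh)^2}{r}\operatorname{Im}\frac{p'(Kh+it)}{p(Kh+it)} .$$

This is a real rational function without real poles.

**Lemma A.1.** *Let $\nu=h/\tau\ge4200n^3$, and suppose that $\hat h=K^2\nu^2h$ is good for $X$. Then $h$ is good for $X$. For each group, with $r$ members and centre $c$, there is a zero $t$ of $\psi$ such that $|it-c|\le2\gamma$ and $|i\Omega_r(t)-\mu|\le\alpha/n$ for every $\mu$ in the group.*

*Proof.* The interval in (2.9) for $\hat h$ contains the one for $h$. So $h$ is good, and $h$ and $\hat h$ have the same groups and clusters.

Let $\lambda$ belong to the cluster of the given group. On the interval $|t-\operatorname{Im}\lambda|\le|\operatorname{Re}\lambda|$, the argument of $p(it)$ increases by at least $\pi/2$. This interval therefore contains a zero $t$ of $\psi$, and $|it-c|\le2\gamma$.

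For each $\lambda$ in the cluster, the number $\zeta=it-\lambda$ satisfies $\operatorname{Re}\zeta>0$ and $|\zeta|\le3\gamma$. Moreover,

$$\frac{(Kh)^2}{Kh+\zeta}=Kh-\zeta+\frac{\zeta^2}{Kh+\zeta}.$$

By Theorem 2.4 applied to $\hat h$, the other eigenvalues of $A_Y$ are at least $\hat\beta=K\hat h/(10n)$ from $c$. They are thus at least $\hat\beta/2$ from $Kh+it$. If $\omega$ is the frequency of the cluster, it follows that

$$|\Omega_r(t)-\omega|\le\frac{9\gamma^2}{Kh}+\frac{2n(Kh)^2}{\hat\beta}=\frac{9(2100n^3)^2+20n^2}{K}\,\alpha\le\frac{\alpha}{2n}.$$

Statement 2 of Theorem 2.4 completes the proof. □

*Proof of Theorem 3.7.* We make three changes to Algorithm 3.4.

*The shifts.* For each $r\le n$ and each zero $t$ of $\psi$, list the shift $a+i\Omega_r(t)$ a total of $r$ times, where $a\in[\alpha,2\alpha]$ is chosen below. The individual shifts need not be computed. If $C_\psi$ is the companion matrix of $\psi$, their imaginary parts are the zeros of

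$$\chi(z)=\prod_{r=1}^n\det\big(zI-\Omega_r(C_\psi)\big)^r .$$

This polynomial has degree $O(n^3)$, and its coefficients can be found in $n^{O(1)}$ operations. By (3.4),

$$\mathcal G(X_{k+1})=\chi\big(i(H-a)\big)^{-1}\chi\big(i(H+a)\big)\,\mathcal G(Z_k),$$

provided the inverse exists. It exists unless $a$ is the real part of an eigenvalue of $H$. At most $n$ eigenvalues of $H$ have positive real part, so one of the values $a=\alpha(1+j/n)$, $0\le j\le n$, will do. Thus $X_{k+1}$ is obtained in $n^{O(1)}$ operations.

*The threshold.* After a failure put $h_{k+1}=2^{2^j}\tau_k$, where $j$ is the largest integer with $2^{2^{j+1}}\le\nu_k$. This satisfies the second condition in (3.10).

*Termination.* Return $X_k$ as soon as $42n\tau_k\le\delta\tau_1$. By Lemma 2.1 this implies $\varepsilon_k\le\delta\varepsilon_1$, and it happens once $\varepsilon_k\le\delta\varepsilon_1/(42n)^2$.

Relations (3.6)–(3.8) remain valid. In Lemma A.1 different groups use different zeros of $\psi$, so the list of shifts meets the requirement of Theorem 3.3. Hence $\hat h$ cannot be good at a failure. Some spacing $\theta$ then satisfies

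$$K^{-3}\nu_k^{-4}<\theta/h_k<K^3\nu_k^2 .$$

Since $K\le\nu_k^3$, the first condition in (3.10) holds as well. The proof of Theorem 3.6 now bounds the number of iterations by $O(n^2\log2n+n\Lambda)$.

It remains to count the cost of finding the exponents $j$. Store the numbers $2^{2^j}$ as they are generated by squaring, and begin each search at the previous value of $j$. For consecutive failures $k<k'$, (3.11) gives $\ell_{k'}\ge\ell_k/4-b$. Since also $\ell_{k'}\ge b/2$, we have $\ell_k\le12\ell_{k'}$.

So $j$ decreases by at most 4 from one failure to the next, and it never exceeds $O(\Lambda+\log2n)$. The total cost of the searches is therefore $n^{O(1)}\Lambda$. □
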